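\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\target}{\mathbf{x}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cadv}{c_{\mathrm{adv}}}
\newcommand{\KL}[2]{\operatorname{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\Bin}{\operatorname{Bin}}

\title{A Product Proof of Convergence for Streaming Quantile\\ Randomized Kaczmarz with Massart Noise}
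\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile randomized Kaczmarz (QRK) solves a corrupted linear system by skipping equations whose residuals exceed a sample quantile. Battaglia et al.\ (arXiv:2608.27968) recently proved that streaming QRK converges linearly under Massart noise, with an explicit rate and failure probability. We give a simpler, self-contained proof of their theorem with the same constants. It rests on one observation: along every sample path, the stopped squared error is bounded by a product of i.i.d.\ scalars whose law does not depend on the adversary. The rate is then the mean of a single scalar. The product bound is attained, so it also shows that their corruption threshold is exact for the stopped mean squared error when the subsample is large.
\end{abstract}

\section{Introduction}\label{sec:intro}

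Consider recovering $\target\in\mathbb{R}^n$ from linear measurements $b_j=\langle\ba_j,\target\rangle$ with unit vectors $\ba_j$, when a fraction $\beta$ of the values $b_j$ has been altered arbitrarily. Without corruption, the randomized Kaczmarz method \cite{SV} converges linearly by repeating the projection
\begin{equation}\label{eq:rk}
\bx\ \longmapsto\ \bx-(\langle\ba_j,\bx\rangle-b_j)\,\ba_j
\end{equation}
for random $j$. With corruption, one such step can undo all earlier progress.

The quantile randomized Kaczmarz method (QRK) of Haddock, Needell, Rebrova, and Swartworth \cite{HNRS} takes the step \eqref{eq:rk} only if its length is at most the $q$-quantile of $D$ sampled absolute residuals. The first guarantees \cite{HNRS,St} used every residual of the system, and \cite{HMR} used a fixed proportion of them. Cai, Chen, Ma, and Wu \cite{CCMW} then found that, for small $\beta$, the correct order of $D$ for a run of $T$ iterations is $\log T/\log(1/\beta)$. Most recently, Chen, Liu, Needell, and Yuan \cite{CLNY} removed the dependence on $T$ for a modified algorithm on a fixed matrix.

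Explicit constants were obtained by Battaglia, Cai, Chen, Ma, Needell, and Wu \cite{BCCMNW} in the streaming model, where each iteration sees new rows and each row is handed to an adversary with probability $\beta$. Their main theorem \cite[Theorem 1]{BCCMNW} has the form
\[
\E\bigl[\|\bx_T-\target\|^2\one_{\tau>T}\bigr]\le\Bigl(1-\frac{\cadv}{n}\Bigr)^T\|\bx_0-\target\|^2,
\qquad
\PP(\tau\le T)\le 1-(1-\beta p_u)^T.
\]
Here $\tau$ is a failure time, $\cadv$ is explicit, and $p_u$ is explicit and exponentially small in $D$. The theorem allows corruption levels up to about $7\%$ with $D=O(\log T)$. Its proof, the only one we know of, establishes three lemmas conditionally on the current iterate and uniformly over the adversary, combines them, and passes to $T$ steps through a stopping-time lemma from \cite{CCMW}.

We instead eliminate the adversary and the dynamics before taking any expectation. This has two benefits.
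\begin{enumerate}
\item \textbf{A short proof at full strength.} The stopped squared error is bounded pathwise by a product of i.i.d.\ scalars (Lemma~\ref{lem:product}). Both conclusions of the theorem follow at once from independence (Theorem~\ref{thm:main}). The whole argument is in Section~\ref{sec:proof} and uses only the binomial Chernoff bound.
\item \textbf{Nothing is lost in the reduction.} One adversary attains the product bound, which gives a converse to the theorem (Proposition~\ref{prop:exact}). A second estimate of the same scalar mean lowers the subsample size in the example of \cite{BCCMNW} from $25$ to $8$ (Proposition~\ref{prop:rank}). Neither result is needed for the main proof.
\end{enumerate}

The product idea comes from the noiseless case. For uniformly distributed rows, the squared error of the ordinary Kaczmarz method is a product of i.i.d.\ factors, a fact used by Chen and Powell \cite{CP} to study almost sure convergence. Our observation is that this structure survives both the quantile rule and an adaptive adversary.

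Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} contains the proofs, Section~\ref{sec:num} works out the example, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q,\beta\in(0,1)$ and $n\ge2$. As in \cite{BCCMNW}, we take $qD$ to be an integer, and the $q$-quantile of a list of $D$ numbers is its $qD$-th smallest entry. Write $\KL{s}{p}=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}$.

\begin{lem}[Chernoff bound]\label{lem:chernoff}
If $0<p<s<1$, then $\PP(\Bin(D,p)\ge sD)\le e^{-D\KL{s}{p}}$.
\end{lem}
\begin{proof}
For $\lambda>1$, Markov's inequality gives the bound $\lambda^{-sD}(1-p+p\lambda)^D$. Take $\lambda=\frac{s(1-p)}{p(1-s)}$.
\end{proof}

\subsection{Streaming QRK}

The algorithm starts at a fixed $\bx_0$, and $\be_k=\bx_k-\target$ denotes its error. Iteration $k\ge1$ receives rows $\ba_{k,j}$ and observations $b_{k,j}=\langle\ba_{k,j},\target\rangle+\xi_{k,j}\epsilon_{k,j}$ for $j=0,\dots,D$. Row $j$ is \emph{corrupted} if $\xi_{k,j}=1$ and \emph{clean} if $\xi_{k,j}=0$. The residuals are
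\[
r_{k,j}=\langle\ba_{k,j},\bx_{k-1}\rangle-b_{k,j}=\langle\ba_{k,j},\be_{k-1}\rangle-\xi_{k,j}\epsilon_{k,j}.
\]
With $Q_k$ the $q$-quantile of $|r_{k,1}|,\dots,|r_{k,D}|$, the update is
\begin{equation}\label{eq:update}
\bx_k=\bx_{k-1}-r_{k,0}\,\one_{|r_{k,0}|\le Q_k}\,\ba_{k,0}.
\end{equation}
Let $\cF_k$ be the $\sigma$-field of everything that has occurred by the end of iteration $k$.

\begin{assumption}[Fresh samples]\label{ass:fresh}
The rows $\ba_{k,j}\sim\mathrm{Unif}(S^{n-1})$ and the indicators $\xi_{k,j}\sim\mathrm{Bernoulli}(\beta)$ of iteration $k$ are independent of one another and of $\cF_{k-1}$.
\end{assumption}

\subsection{Corruption model}

\begin{definition}[Massart noise]
An \emph{adversary} is any measurable rule, possibly randomized, that selects $(\epsilon_{k,j})_{j=0}^D$ after seeing $\target$, the entire past, and all rows and indicators of iteration $k$.
\end{definition}

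Let $Z$ be $\sqrt n$ times one coordinate of a uniform point on $S^{n-1}$. The distribution function of $|Z|$ is continuous and strictly increasing on $[0,\sqrt n]$. We denote its inverse by $\Phi$, so that $\PP(|Z|\le\Phi_s)=s$. For $t\ge0$, set
\[
g(t)=\E\bigl[Z^2\one_{|Z|\le t}\bigr],\qquad f(t)=t^2+2t\,\E|Z|.
\]
Both functions are continuous, nonnegative, and non-decreasing.

Given a level $0<u<\infty$, the success events and the failure time of \cite{BCCMNW} (called $\tau_2$ there) are
\begin{equation}\label{eq:tau}
S_k=\{\xi_{k,0}=0\}\cup\Bigl\{\sup_{\epsilon}Q_k\le u\frac{\|\be_{k-1}\|}{\sqrt n}\Bigr\},
\qquad
\tau=\inf\{k\ge1: S_k\text{ fails}\}.
\end{equation}
The supremum is over $(\epsilon_{k,j})_{j=1}^D\in\mathbb{R}^D$, with everything else held fixed.

\section{Main Results}\label{sec:main}

\subsection{Product Bound and Convergence}\label{sec:proof}

We first describe an iteration by scalars. Write $\be_{k-1}=\sqrt n\,\sigma_k\bv_k$ with $\sigma_k\ge0$ and $\|\bv_k\|=1$, using a fixed unit vector if $\be_{k-1}=0$. Put $z_{k,j}=\sqrt n\,|\langle\ba_{k,j},\bv_k\rangle|$. We drop the index $k$ when discussing a single iteration.

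A clean row has absolute residual $\sigma z_j$, and a corrupted row can have any residual. Let $L$ be the $q$-quantile of $z_1,\dots,z_D$ after the corrupted entries are replaced by $0$, and let $U$ be the $q$-quantile after they are replaced by $\infty$. A quantile is monotone in each entry, so
\begin{equation}\label{eq:range}
\min_\epsilon Q=\sigma L,\qquad \sup_\epsilon Q=\sigma U,
\end{equation}
where $\sigma U$ means $\infty$ if $U=\infty$. Define
\[
W=\begin{cases}
1-z_0^2\,\one_{z_0\le L}/n&\text{if }\xi_0=0,\\
1+(U^2+2Uz_0)/n&\text{if }\xi_0=1\text{ and }U\le u,\\
0&\text{if }\xi_0=1\text{ and }U>u.
\end{cases}
\]
Since $z_0^2\le n$, we have $W\ge0$.

\begin{lem}[Product bound]\label{lem:product}
For every adversary, the variables $z_{k,j},\xi_{k,j}$ $(k\ge1,\ 0\le j\le D)$ are mutually independent, and each $z_{k,j}$ is distributed as $|Z|$. In particular, $W_1,W_2,\dots$ are i.i.d. Moreover, on every sample path,
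\begin{equation}\label{eq:product}
\|\be_T\|^2\one_{\tau>T}\le\|\be_0\|^2\,W_1W_2\cdots W_T .
\end{equation}
\end{lem}

\begin{proof}
Given $\cF_{k-1}$, the vector $\bv_k$ is fixed. By Assumption~\ref{ass:fresh} and rotational invariance, the variables of iteration $k$ then have the stated product law, whatever the past. This proves the independence.

For \eqref{eq:product}, it suffices to prove $\|\be_k\|^2\one_{S_k}\le W_k\|\be_{k-1}\|^2$ for each $k$, and we may assume that $S_k$ holds. If $\sigma=0$, then $r_0=0$ or $Q=0$, so both sides vanish. Let $\sigma>0$. The update \eqref{eq:update} changes only the component of the error along $\ba_0$, which has length $\sigma z_0$. A clean row either keeps this component or erases it, and by \eqref{eq:range} it erases it whenever $z_0\le L$. For a corrupted row, \eqref{eq:range} shows that $U\le u$ and that the new length is at most $\sigma(z_0+U)$. As $\|\be_{k-1}\|^2=n\sigma^2$, Pythagoras' theorem gives the claim in both cases.
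\end{proof}

The following is \cite[Theorem 1]{BCCMNW}. We omit its hypothesis $\cadv>0$, which the inequalities do not require.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,q-\beta)$ and $\alpha'\in(0,1-q-\beta)$, and set
\begin{gather*}
\ell=\Phi_{\frac{\alpha}{1-\beta}},\qquad u=\Phi_{1-\frac{\alpha'}{1-\beta}},\qquad
p_l=e^{-D\KL{q}{\beta+\alpha}},\qquad p_u=e^{-D\KL{1-q}{\beta+\alpha'}},\\
\cadv=(1-\beta)(1-p_l)\,g(\ell)-\beta f(u).
\end{gather*}
Let $\tau$ be as in \eqref{eq:tau}. Then, for every adversary and every $T\ge1$,
\begin{gather}
\E\bigl[\|\bx_T-\target\|^2\one_{\tau>T}\bigr]\le\Bigl(1-\frac{\cadv}{n}\Bigr)^T\|\bx_0-\target\|^2,\label{eq:rate}\\
\PP(\tau\le T)\le1-(1-\beta p_u)^T\le T\beta p_u.\label{eq:fail}
\end{gather}
\end{thm}

\begin{proof}
Each entry of the list defining $L$ is below $\ell$ with probability $\beta+\alpha$. Each entry of the list defining $U$ is above $u$ with probability $\beta+\alpha'$. By Lemma~\ref{lem:chernoff},
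\begin{equation}\label{eq:tails}
\begin{aligned}
\PP(L<\ell)&=\PP\bigl(\Bin(D,\beta+\alpha)\ge qD\bigr)\le p_l,\\
\PP(U>u)&=\PP\bigl(\Bin(D,\beta+\alpha')>(1-q)D\bigr)\le p_u.
\end{aligned}
\end{equation}
Since $\xi_0$, $z_0$, and $(L,U)$ are independent,
\begin{equation}\label{eq:mean}
\E W=(1-\beta)\Bigl(1-\frac{\E g(L)}{n}\Bigr)+\beta\,\E\Bigl[\Bigl(1+\frac{f(U)}{n}\Bigr)\one_{U\le u}\Bigr].
\end{equation}
Here $\E g(L)\ge(1-p_l)g(\ell)$, and the last expectation is at most $1+f(u)/n$. Thus $\E W\le1-\cadv/n$. The right side of \eqref{eq:product} has mean $\|\be_0\|^2(\E W)^T$, which proves \eqref{eq:rate}.

By \eqref{eq:range}, $S_k$ can fail only on $\{\xi_{k,0}=1,\ U_k>u\}$. These events are independent, and each has probability at most $\beta p_u$. This gives the first bound in \eqref{eq:fail}, and the second is Bernoulli's inequality.
\end{proof}

The high-probability form \cite[Corollary 1]{BCCMNW} follows from Markov's inequality, as it does there.

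\begin{corollary}
If $\cadv>0$ and $\bx_0\ne\target$, then $\|\be_T\|^2\le(1-\frac{\cadv}{2n})^T\|\be_0\|^2$ outside an event of probability at most $\PP(\tau\le T)+e^{-\cadv T/(2n)}$.
\end{corollary}
\begin{proof}
Apply Markov's inequality to $\|\be_T\|^2\one_{\tau>T}$, using \eqref{eq:rate} and $1-\frac{\cadv}{n}\le(1-\frac{\cadv}{2n})^2$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
Two elementary ingredients are shared with earlier work. The geometry of a single step appears in \cite[Lemma 2.2]{CCMW}, \cite[Lemmas 3 and 4]{BCCMNW}, and \cite[(3.8)--(3.10)]{CLNY}. The binomial counts in \eqref{eq:tails}, which the constants $p_l,p_u$ in the statement encode, appear in \cite[Lemma 3.3]{CCMW} and \cite[Lemma 2]{BCCMNW}.

What Lemma~\ref{lem:product} removes is the analysis of the iterates as a stopped random process. The proof in \cite{BCCMNW} uses a second family of success events and two separate bounds on conditional expectations, each uniform in the corruption values. It then needs one recursion for $\PP(\tau>k)$ and another for the stopped error. The latter is \cite[Lemma 3.5]{CCMW}, which follows \cite{TV} and is written for Markovian iterates. Here the only expectation to evaluate is \eqref{eq:mean}, which involves no iterate, adversary, or stopping time. Adversaries with memory need no further argument.
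\end{remark}

\subsection{Tolerable Corruption Level and Subsample Size}\label{sec:extra}

We now draw two further consequences from \eqref{eq:mean}. For $\beta<\min\{q,1-q\}$, let
\[
\ell_*=\Phi_{\frac{q-\beta}{1-\beta}},\qquad u_*=\Phi_{\frac{q}{1-\beta}},\qquad
F(q,\beta)=(1-\beta)g(\ell_*)-\beta f(u_*).
\]
As $\beta$ grows, $\ell_*$ decreases and $u_*$ increases, so $F$ is strictly decreasing in $\beta$. The threshold of \cite{BCCMNW} is $\beta^*(q)=\sup\{\beta:F(q,\beta)>0\}$.

For $\beta<\beta^*(q)$, one recovers their logarithmic subsample size as follows. Fix $\alpha,\alpha'$ close enough to their upper limits. By continuity, $\cadv\ge F(q,\beta)/2>0$ for all large $D$. By \eqref{eq:fail}, $\PP(\tau\le T)\le\delta$ once $D\ge\log(T/\delta)/\KL{1-q}{\beta+\alpha'}$.

For $\beta>\beta^*(q)$, it is shown in \cite[Proposition 1]{BCCMNW} that the sufficient condition $\cadv>0$ cannot be met. The product bound shows that, for large $D$, contraction itself fails.

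\begin{prop}[Exact worst case]\label{prop:exact}
Fix $n$, $q$, $\beta<\min\{q,1-q\}$, and $u$ as in Theorem~\ref{thm:main}. For all $D$ and $T$,
\[
\max_{\text{adversaries}}\E\bigl[\|\be_T\|^2\one_{\tau>T}\bigr]=(\E W)^T\|\be_0\|^2 .
\]
Moreover, $\E W\to1-F(q,\beta)/n$ as $D\to\infty$ with $qD$ an integer. Hence, if $\beta>\beta^*(q)$, $\bx_0\ne\target$, and $D$ is large enough, the maximum grows exponentially in $T$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:product} gives the upper bound. Consider the following adversary. If $\xi_0=0$, it sets all corrupted residuals to $0$, so that $Q=\sigma L$. If $\xi_0=1$, it acts as in the simulations of \cite{BCCMNW}. Namely, it makes the corrupted subsample residuals larger than all clean ones in absolute value, so that $Q=\sigma U$ when $U<\infty$. It then takes $|r_0|=Q$, with sign opposite to $\langle\ba_0,\be_{k-1}\rangle$ (either sign if this is zero). Each one-step inequality in the proof of Lemma~\ref{lem:product} is now an equality, and therefore so is \eqref{eq:product}.

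On $[0,\sqrt n]$, the entries defining $L$ and $U$ have distribution functions $\beta+(1-\beta)\PP(|Z|\le t)$ and $(1-\beta)\PP(|Z|\le t)$. These increase strictly through the value $q$ at $\ell_*$ and $u_*$, respectively. By the law of large numbers, $L\to\ell_*$ and $U\to u_*$ in probability. Since $\alpha'<1-q-\beta$, we have $u_*<u$, and bounded convergence in \eqref{eq:mean} gives the limit.
\end{proof}

For small $D$, it is better to estimate $\E g(L)$ by symmetry, which removes $\alpha$ and $p_l$ altogether. The proof combines the rank argument familiar from conformal prediction \cite{VGS} with the bathtub principle \cite[Theorem 1.14]{LL}, and we spell out both.

\begin{prop}[A rate without $\alpha$]\label{prop:rank}
Suppose that $q_D:=qD/(D+1)>\beta$, and let $\alpha'$ and $u$ be as in Theorem~\ref{thm:main}. Then \eqref{eq:rate} and \eqref{eq:fail} hold with $\cadv$ and $p_u$ replaced by
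\[
c'=(1-\beta)\,g\bigl(\Phi_{\frac{q_D-\beta}{1-\beta}}\bigr)-\beta f(u),
\qquad
p'=\PP\bigl(\Bin(D,\beta+\alpha')>(1-q)D\bigr).
\]
\end{prop}

\begin{proof}
Let $t=\Phi_{(q_D-\beta)/(1-\beta)}$. By the proof of Theorem~\ref{thm:main}, it suffices to show that $\E g(L)\ge g(t)$.

The variables $y_j=(1-\xi_j)z_j$, $0\le j\le D$, are i.i.d. We have $y_0\le L$ exactly when fewer than $qD$ of the others are strictly smaller than $y_0$. At least $qD$ of the $D+1$ variables have this property, so $\PP(y_0\le L)\ge q_D$ by symmetry. The events $A=\{\xi_0=0,\ z_0\le L\}$ and $B=\{\xi_0=0,\ z_0\le t\}$ thus satisfy $\PP(A)\ge q_D-\beta=\PP(B)$. Since $(z_0^2-t^2)(\one_A-\one_B)\ge0$ pointwise,
\[
(1-\beta)\bigl(\E g(L)-g(t)\bigr)=\E\bigl[z_0^2(\one_A-\one_B)\bigr]\ge t^2\bigl(\PP(A)-\PP(B)\bigr)\ge0.\qedhere
\]
\end{proof}

\section{Numerical Example}\label{sec:num}

Take $q=0.75$, $\beta=0.01$, and $T=20000$, and require $\PP(\tau\le T)\le0.1$. With $Z$ replaced by a standard normal variable, the bounds of Theorem~\ref{thm:main} give $D=25$ \cite[Section 4.1]{BCCMNW}.

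Apply Proposition~\ref{prop:rank} with $D=8$ and $\alpha'=0.01$. A union bound gives
\[
p'=\PP\bigl(\Bin(8,0.02)\ge3\bigr)\le\tbinom83(0.02)^3,\qquad\text{so}\qquad \PP(\tau\le T)\le T\beta p'\le0.0896 .
\]
Here $q_D=2/3$. For standard normal $Z$, we have $\Phi_{(q_D-\beta)/(1-\beta)}>0.96$ and $u<2.58$, while $g(0.96)>0.179$ and $f(2.58)<10.8$. Hence
\[
c'>0.99\cdot0.179-0.01\cdot10.8>0.06 .
\]
So $D=8$ suffices under the same approximation. The quantiles and moments involved converge to their normal values as $n\to\infty$, so the conclusion also holds without approximation for all large $n$.

\section{Conclusion}\label{sec:conc}

Against the worst Massart adversary, the stopped squared error of streaming QRK is a product of i.i.d.\ scalars. The main theorem of \cite{BCCMNW} follows by estimating their mean, and the threshold $\beta^*(q)$ is the level at which that mean crosses $1$ in the limit of large subsamples. We have not treated the sharper constants that \cite{BCCMNW} obtains for oblivious noise. There the corruption cannot be rescaled with the current error, so the worst case need not have a product form.

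\end{document}
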